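# Double Eigenvalue Hemivariational Inequalities with Monotone Operators: Nonexistence and the Sharp Growth Condition on General Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

We show that a double eigenvalue hemivariational inequality with strongly monotone Lipschitz operators, and with a smooth scalar law satisfying the sign condition, may have no solution for any pair of eigenvalues. This disproves an existence theorem of Panagiotopoulos, Bocea and Rădulescu. For the class of laws lying between two nondecreasing envelopes, the lower one continuous and doubling, we determine exactly when solutions exist on all admissible spaces. In dimension $m\ge3$, the failure occurs for an explicit quasilinear operator on a specially constructed closed subspace of $H^1_0$, as soon as the upper envelope is the only restriction besides the sign condition and is supercritical.

*Keywords:* Eigenvalue problem; Hemivariational inequality; Monotone operator; Sign condition; Nonexistence

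## 1. INTRODUCTION AND FORMULATION OF THE PROBLEM

A hemivariational inequality can often be solved without any bound on the size of its nonmonotone law, provided that the reaction opposes the displacement. Results of this kind usually rest on one of three additional assumptions.

* The leading operator is weakly continuous, for instance linear. See Rauch [14], Naniewicz [10] and the monograph [12].
* The elements of the function space can be truncated. Webb [15] used Hedberg's approximation theorem [6] for this purpose. See also [11] for hemivariational inequalities with pseudomonotone operators.
* The law is monotone, or comparable to a monotone one. See Browder [2], Hess [7], and Brezis and Browder [1].

For the double eigenvalue problems introduced in [9], Panagiotopoulos, Bocea and Rădulescu [13, Theorem 1] stated an existence theorem which makes none of these assumptions. We determine how much growth such a theorem can allow.

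Let $\Omega\subset\mathbb R^m$ be a smooth bounded domain, $N\ge1$, $1<p<\infty$ and $q=p/(p-1)$. The hypotheses of [13] are as follows.

(H1) $V$ is a real Hilbert space, compactly embedded in $L^p(\Omega;\mathbb R^N)$, and $V\cap L^\infty$ is dense in $V$.

(H2) For $i=1,2$, the bilinear form $a_i$ is continuous and coercive on $V$, the linear operator $B_i:V\to V$ is bounded and selfadjoint, and $C_i:V\to V$ is monotone and demicontinuous.

(H3) The Carathéodory function $j:\Omega\times\mathbb R^N\to\mathbb R$ is Lipschitz in $\xi$ on every ball, with a constant that is integrable in $x$. Its Clarke derivative [4] satisfies

$$j^0(x;\xi,-\xi)\le k(x)|\xi|, \tag{1}$$

$$j^0(x;\xi,\eta-\xi)\le\alpha(x,R)(1+|\xi|^s)\quad\text{for }|\eta|\le R. \tag{2}$$

Here $0\le k\in L^q$, $1\le s<p$, and $0\le\alpha(\cdot,R)\in L^{p/(p-s)}$ is nondecreasing in $R$.

The problem is:

(P) Find $u_1,u_2\in V$ and $\lambda_1,\lambda_2\in\mathbb R$ such that, for all $v_1,v_2\in V$,

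$$\sum_{i=1}^2\big[a_i(u_i,v_i)+(C_i(u_i)-\lambda_iB_iu_i,v_i)_V\big]+\int_\Omega j^0(x;u_1-u_2,v_1-v_2)\,dx\ge0 .$$

**Definition 1** A quadruple $(u_1,u_2,\lambda_1,\lambda_2)$ solves (P) if some $\chi\in L^1(\Omega;\mathbb R^N)$ satisfies $\chi\in\partial j(x;u_1-u_2)$ a.e. and

$$\sum_{i=1}^2\big[a_i(u_i,v_i)+(C_i(u_i)-\lambda_iB_iu_i,v_i)_V\big]+\int_\Omega\chi\cdot(v_1-v_2)\,dx=0 \tag{3}$$

for all $v_1,v_2\in V\cap L^\infty$.

The definition printed in [13] also asks that $\chi\in V$. We omit this requirement throughout, so our nonexistence results cover both definitions.

Let $\Psi,\Phi:[0,\infty)\to[0,\infty)$ be nondecreasing, with $\Psi\le\Phi$. We assume that $\Psi$ is continuous and doubling, that is, $\Psi(2t)\le c(1+\Psi(t))$. We denote by $\mathcal J(\Psi,\Phi)$ the class of all $j$ satisfying (H3) such that, for some nonnegative $k\in L^q$,

$$\chi\cdot\xi\ge(\Psi(|\xi|)-k(x))|\xi|,\qquad|\chi|\le\Phi(|\xi|)\qquad\text{whenever }\chi\in\partial j(x;\xi). \tag{4}$$

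For $\Psi=0$ the first inequality is just (1). Given $r>1$, consider the condition

$$\Phi(t)=O\big(t^{r-1}+\Psi(t)\big)\quad\text{as }t\to\infty. \tag{$G_r$}$$

Our main result is the following.

**THEOREM 1** *Let $\Omega,N,p,\Psi,\Phi$ be as above.*

(i) *If $(G_p)$ holds, then (P) has a solution with $\lambda_1=\lambda_2=0$ for all data satisfying (H1), (H2) and all $j\in\mathcal J(\Psi,\Phi)$.*

(ii) *If $(G_p)$ fails, then there are data satisfying (H1), (H2), and a function $j\in\mathcal J(\Psi,\Phi)$, such that (P) has no solution for any $(\lambda_1,\lambda_2)\in\mathbb R^2$. One can take $j$ smooth, radial and independent of $x$, with $\nabla j(\xi)\cdot\xi\ge0$. At the same time $a_1=a_2$ can be taken symmetric, $B_1=B_2$ compact and positive definite, and $C_1,C_2$ strongly monotone and Lipschitz.*

*Remarks*

1. Part (ii) shows that [13, Theorem 1] is false as stated, even for $N=1$. Its proof passes to the limit in $C_i$ along a weakly convergent sequence, which monotonicity and demicontinuity do not permit. The application to beams in [13] has $C_i=0$ and is not affected by this objection.

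2. For $\Psi=0$, condition $(G_p)$ is Clarke's growth condition, under which the energy is locally Lipschitz on $L^p$. Thus, in the generality of (H1)–(H3), it cannot be relaxed by any unbounded factor.

3. Condition $(G_r)$ is of the type used in [1], and part (i) adapts the classical argument of [1,2,7]. The new assertion is its necessity. We know of no earlier nonexistence example for a scalar law in this setting.

4. The theorem characterizes classes of laws, rather than individual laws, and the space in (ii) depends on the envelopes. In Section 4 we obtain the corresponding result for differential operators on closed subspaces of $H_0^1$.

## 2. A DISCRETE PROBLEM WITHOUT SOLUTIONS

Let $\ell^2$ consist of the square summable sequences $z=(z_0,z_1,\dots)$, with unit vectors $e_n$. Fix a seminorm $\mathcal N$ on $\ell^2$ which does not depend on $z_0$, and numbers $K,\epsilon$, such that

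$$100\sup_{n\ge1}|z_n|\le\mathcal N(z)\le K\|z\|,\qquad0<\epsilon\le\frac1{20(K+1)}. \tag{5}$$

In particular $\epsilon<1/2000$. Put $\kappa=\epsilon^{-1}-5\epsilon$ and

$$S(z)=(\mathcal N(z),0,|z_1|,|z_2|,\dots),\qquad Tz=z-\epsilon S(z)-\kappa e_0 . \tag{6}$$

The map $\epsilon S$ is positively homogeneous and has Lipschitz constant at most $1/20$. Its combination of a shift with a norm in the first coordinate is borrowed from Kakutani's fixed point free map [8].

We use the notation

$$d_n=\epsilon^22^{-n},\qquad\Lambda_n=2+10d_n,\qquad\omega(t)=(\min\{t,1-t\})^+ .$$

Functions $P_n,Q_n:\mathbb R\to\mathbb R$, $n\ge1$, will be called *admissible* if they are odd, nonnegative on $[0,\infty)$, and satisfy

$$t+P_n(t)\le\Lambda_n+d_n\ \text{ on }[0,2],\qquad t+P_n(t)\ge\Lambda_n\ \text{ on }[d_n,\infty), \tag{7}$$

$$|Q_n(t)-\epsilon\omega(t)|\le d_n\ \text{ on }[0,2],\qquad Q_n(t)\ge7\ \text{ on }[3,n+3]. \tag{8}$$

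Set $y_n(z)=\epsilon z_0-z_1-\dots-z_n$ for $n\ge0$. Let $D$ be the space of finitely supported $v$ such that $y_n(v)=0$ for large $n$. It contains $\epsilon^{-1}e_0+e_1$ and all $e_n-e_{n+1}$, $n\ge1$. Only $0$ is orthogonal to these vectors, so $D$ is dense in $\ell^2$. For $z\in\ell^2$ and $v\in D$ we define the finite sum

$$G(z;v)=\sum_{n\ge1}\big[P_n(z_n)v_n+Q_n(y_n(z))\,y_n(v)\big].$$

One may think of a chain of blocks, loosely as in [3], with positions $y_n$, slips $z_n$ and slowly decreasing yield forces $\Lambda_n$. A foundation pulls on every block lying in $(0,1)$. Roughly speaking, the chain must either stay above this interval almost without slipping, or cross it with one large slip. The equation for $z_0$ excludes both possibilities.

**LEMMA 1** *Let $P_n,Q_n$ be admissible. There are no $z,h\in\ell^2$ such that*

$$(Tz+h,v)+G(z;v)=0\quad\text{for all }v\in D, \tag{9}$$

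$$(h,z)\ge-\tfrac1{20}\|z\|^2,\qquad\text{and}\qquad|h_n|\le d_n\ \text{ for all }n\ge0\ \text{ if }\ \epsilon\|z\|\le\tfrac32 . \tag{10}$$

*Proof* Suppose that $z,h$ exist. Write $y_n=y_n(z)$, $S_1=0$, $S_n=|z_{n-1}|$ for $n\ge2$, and

$$\sigma_n=z_n+P_n(z_n)-\epsilon S_n+h_n,\qquad n\ge1 .$$

Taking $v=e_n-e_{n+1}$ and $v=\epsilon^{-1}e_0+e_1$ in (9), we find

$$\sigma_{n+1}=\sigma_n-Q_n(y_n), \tag{11}$$

$$y_0=1+\epsilon^2(\mathcal N(z)-c_*),\qquad c_*:=5+\sigma_1+h_0/\epsilon . \tag{12}$$

Since $z_n\to0$ and $h_n\to0$, relation (7) gives

$$\limsup_{n\to\infty}|\sigma_n|\le2 . \tag{13}$$

By (8), (11) and (13) we have the following property, which we shall eventually contradict:

$(*)$ *No tail of the sequence $(y_n)$ lies in a compact subset of $(0,1)$.*

*Step 1: an a priori bound.* For large $n$ we have $|y_n|\le\sqrt{n+1}\,\|z\|\le n+3$ and, by (11) and (13), $|Q_n(y_n)|<7$. Hence $|y_n|<3$ for large $n$. The vectors

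$$v^n=(z_0,\dots,z_n,y_n,0,0,\dots)\in D$$

therefore converge weakly to $z$. Every term of $G(z;v^n)$ is nonnegative, except possibly $P_{n+1}(z_{n+1})y_n$, whose lower limit is at least $-6$. Thus $(Tz+h,z)\le6$, and so

$$\tfrac9{10}\|z\|^2\le\epsilon^{-1}\|z\|+6 .$$

It follows that $\epsilon\|z\|\le3/2$. Consequently $|y_0|\le3/2$, $\epsilon S_n\le3/2$ and $|h_n|\le d_n$. From (7) we obtain, for $n\ge1$,

$$z_n\ge d_n\ \Longrightarrow\ \sigma_n\ge2+9d_n-\epsilon S_n, \tag{14}$$

$$z_n\le-d_n\ \Longrightarrow\ \sigma_n<-2, \tag{15}$$

$$z_n\le2\ \Longrightarrow\ \sigma_n\le2+12d_n-\epsilon S_n . \tag{16}$$

Moreover, $\sigma_n\ge1$ forces $z_n>0$, while $\sigma_n<-2$ forces $z_n<0$.

*Step 2: two invariant regions.* If $y_n\le0$ and $\sigma_n\ge1$, then $\sigma_{n+1}\ge\sigma_n$ by (11), so that $z_{n+1}>0$ and $y_{n+1}<0$. Induction and (13) show that

$$y_n\le0,\ \ \sigma_n\ge1\quad\Longrightarrow\quad\sigma_k\ge\sigma_n\ \text{ for all }k\ge n,\ \text{ and }\ \sigma_n\le2 . \tag{17}$$

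In the same way, $y_n\ge0$ and $\sigma_n<-2$ would give $\sigma_k\le\sigma_n$ for all $k\ge n$, contrary to (13). By (15), it is therefore impossible to have both $y_n\ge0$ and $z_n\le-d_n$. In particular,

$$y_{n-1}\ge0\quad\Longrightarrow\quad z_n>-d_n . \tag{18}$$

*Step 3: the first slip.* If $z_1>2$, then $y_1<0$ and $\sigma_1>2$, contrary to (17). If $z_1<-2$, then $y_1>0$, which Step 2 also excludes. Hence $|z_1|\le2$ and $|\sigma_1|\le3$. This gives $3/2\le c_*\le9$ and $y_0\ge1-9\epsilon^2$.

Suppose that $|z_n|<d_n$ for all $n\ge1$. Then $\mathcal N(z)\le K\epsilon^2<1/4$. By (12), all $y_n$ lie in $[1-10\epsilon^2,\,1-\epsilon^2/4]$, contrary to $(*)$.

So there is a first index $l\ge1$ with $|z_l|\ge d_l$. We have $|y_{l-1}-y_0|\le\epsilon^2$, whence $0<y_{l-1}<2$, and (18) yields $z_l\ge d_l$. Since $\epsilon S_l\le d_l$, relation (14) gives

$$\sigma_l\ge2+8d_l .$$

Now (17) implies $y_l>0$. As $y_l+z_l=y_{l-1}$, both $y_l$ and $z_l$ belong to $(0,2)$.

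*Step 4: all slips are small.* We first check that $z_{l+1}\le2$. Otherwise $y_{l+1}<0$ and, by (14),

$$\sigma_{l+1}\ge2+9d_{l+1}-2\epsilon\ge1 .$$

Let $k\ge l+1$ be the last index with $z_k>2$. Then (16) gives

$$\sigma_{k+1}\le2+12d_{k+1}-2\epsilon\le2+6d_{l+1}-2\epsilon<\sigma_{l+1},$$

which contradicts (17).

We may therefore apply (16) with $n=l+1$. Together with (8) and (11), it gives

$$\epsilon\omega(y_l)+d_l\ge\sigma_l-\sigma_{l+1}\ge2d_l+\epsilon z_l .$$

Thus $\omega(y_l)>z_l>0$, and so $y_{l-1}=y_l+z_l<1$. Hence $y_0\le1+\epsilon^2$, and (12) shows that $\mathcal N(z)\le10$. By (5),

$$|z_n|\le\tfrac1{10}\quad\text{for all }n\ge1 .$$

*Step 5: the chain is trapped.* We claim that $y_n\ge1/4$ for every $n$. We may assume that there is a first $k$ with $y_k\le1/2$. Then $k\ge1$ and $y_k\ge2/5$. From (8), (11) and (16),

$$\sigma_{k+1}\le2+13d_k-\tfrac25\epsilon\le2-\tfrac14\epsilon .$$

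If $n>k$ and $y_k,\dots,y_{n-1}\ge0$, then $\sigma_n\le2-\epsilon/4$ by (11). Since $\epsilon S_n\le\epsilon/10$, relation (14) forces $z_n<d_n$. By induction,

$$y_n\ge\tfrac25-(d_{k+1}+\dots+d_n)\ge\tfrac14\quad\text{for all }n>k,$$

and the claim is proved.

Now (18) applies at every index. For $n\ge l$ we obtain

$$\tfrac14\le y_n\le y_l+d_l\le y_{l-1}<1 .$$

This contradicts $(*)$. ∎

We need the following version with two unknowns. The vectors $b^i$ will contain the eigenvalue terms.

**THEOREM 2** *Let $P_n,Q_n$ be admissible. There are no $z^1,z^2,b^1,b^2,\pi\in\ell^2$ such that, with $z=(z^1+z^2)/2$,*

$$(Tz^i+b^i+\pi,v)+G(z;v)=0\quad\text{for all }v\in D,\ i=1,2, \tag{19}$$

$$|b^i_n|\le\epsilon^42^{-n}\|z^i\|,\qquad(\pi,z)\ge0,\qquad\pi=0\ \text{ if }\ \epsilon\|z\|\le\tfrac32 . \tag{20}$$

*Proof* Suppose that they exist. Put $\zeta=z^1-z^2$, $Z=\max_i\|z^i\|$ and $\mu=\epsilon^4Z$. Subtracting the two equations and using the density of $D$, we get

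$$\zeta=\epsilon\big(S(z^1)-S(z^2)\big)+b^2-b^1 .$$

Hence $|\zeta_1|\le\mu$ and $|\zeta_n|\le\epsilon|\zeta_{n-1}|+2\mu2^{-n}$ for $n\ge2$. By induction, $|\zeta_n|\le4\mu2^{-n}$ for $n\ge1$. The same bound holds for $n=0$, because $|\zeta_0|\le\epsilon\mathcal N(\zeta)+2\mu$ and $\mathcal N(\zeta)\le4K\mu$.

It follows that $Z\le\|z\|+4\mu$, so $Z\le2\|z\|$. Since $z^1-z=\zeta/2$, we also have $|(Tz^1-Tz)_n|\le4\mu2^{-n}$. Therefore $h=Tz^1-Tz+b^1+\pi$ satisfies

$$|h_n-\pi_n|\le10\epsilon^42^{-n}\|z\| .$$

Then (9) and (10) hold, contrary to Lemma 1. ∎

## 3. PROOF OF THEOREM 1

Throughout this section $\Gamma(t)=1+t^{r-1}+\Psi(t)$. This function is nondecreasing and satisfies $\Gamma(2t)\le c\Gamma(t)$. Part (i) is the case $r=p$ of the next result.

**LEMMA 2** *Assume (H1), (H2), and let $V$ be continuously embedded in $L^r$. If $(G_r)$ holds and $j\in\mathcal J(\Psi,\Phi)$, then (P) has a solution with $\lambda_1=\lambda_2=0$.*

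*Proof* Define $T_i$ by $(T_iu,v)_V=a_i(u,v)+(C_i(u),v)_V$. By homogeneity, coercivity of $a_i$ means that $a_i(v,v)\ge c\|v\|_V^2$ with $c>0$. Thus $T_i$ is strongly monotone and demicontinuous. By the Minty–Browder theorem it is bijective and has a Lipschitz inverse.

We shall use a standard closure property. Suppose that $w_l\to w$ a.e., that $\theta_l\to\theta$ a.e. with $0\le\theta_l\le1$, and that $\chi_l\rightharpoonup\chi$ in $L^1$. If $\chi_l\in\theta_l\,\partial j(x;w_l)$ a.e., then $\chi\in\theta\,\partial j(x;w)$ a.e. This follows from Mazur's lemma and the upper semicontinuity of $j^0(x;\cdot,\eta)$.

Let $\theta_n(\xi)=\min\{1,(n+1-|\xi|)^+\}$. The set $\mathcal K=\{\chi\in L^q:|\chi|\le\Phi(n+1)\text{ a.e.}\}$ is convex, and it is compact and metrizable in the weak topology. Let $\iota:V\to L^p$ be the embedding. Since $\iota^*$ is compact, the map

$$\chi\mapsto w(\chi)=T_1^{-1}(-\iota^*\chi)-T_2^{-1}(\iota^*\chi)$$

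is continuous from $\mathcal K$ into $V$ with its norm topology. Assign to $\chi$ the set of measurable selections of $\theta_n(w(\chi))\,\partial j(x;w(\chi))$. This map has nonempty convex values in $\mathcal K$ and, by the closure property, a closed graph. By the Kakutani–Fan theorem [5], such a map has a fixed point $\chi_n$. We obtain

$$T_1u_1^n=-\iota^*\chi_n,\qquad T_2u_2^n=\iota^*\chi_n,\qquad\chi_n\in\theta_n(w_n)\,\partial j(x;w_n), \tag{21}$$

where $w_n=u_1^n-u_2^n$.

Test (21) with $u_1^n,u_2^n$ and use (4). We see that the $u_i^n$ are bounded in $V$ and that

$$\sup_n\int_\Omega\theta_n(w_n)\Gamma(|w_n|)|w_n|\,dx<\infty .$$

Along a subsequence, $u_i^n\rightharpoonup u_i$, and $w_n\to w=u_1-u_2$ in $L^p$ and a.e. Put $\rho=\max\{1,|w|\}$. By Fatou's lemma and the doubling property, $\Gamma(L\rho)\rho\in L^1$ for every $L\ge1$. Since $\Phi\le c\Gamma$, distinguishing the cases $|w_n|\ge L\rho$ and $|w_n|<L\rho$ gives

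$$|\chi_n|\rho\le cL^{-1}\theta_n(w_n)\Gamma(|w_n|)|w_n|+c\,\Gamma(L\rho)\rho .$$

Hence $(|\chi_n|\rho)$ is uniformly integrable. We may assume that $\chi_n\rightharpoonup\chi$ in $L^1$, and then $\chi\in\partial j(x;w)$ a.e.

The functions $\chi_n\cdot(w_n-w)$ tend to zero a.e. and are bounded below by $-k|w_n|-|\chi_n|\rho$. By Vitali's theorem, their negative parts tend to zero in $L^1$. Therefore

$$\limsup_n\sum_i(T_iu_i^n-T_iu_i,u_i^n-u_i)_V=-\liminf_n\int_\Omega\chi_n\cdot(w_n-w)\,dx\le0 .$$

Thus $u_i^n\to u_i$ strongly, and (3) follows from (21). ∎

When $(G_r)$ fails, a single law can reproduce infinitely many copies of the chain of Section 2.

**LEMMA 3** *Suppose that $(G_r)$ fails. For $\nu\ge1$, let $\tau_\nu,\eta_\nu\in(0,1]$, and let $\Omega_\nu\subset\Omega$ be disjoint nonempty open sets. Then there is an odd function $g\in C^\infty(\mathbb R)$, vanishing on $[-1,1]$, with*

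$$(\Psi-k_0)^+\le g\le\Phi\quad\text{on }[0,\infty) \tag{22}$$

*for some constant $k_0\ge0$, and there are injective bounded linear maps $E_\nu:\ell^2\to L^r(\Omega)$, such that:*

(a) *$E_\nu z$ vanishes outside $\Omega_\nu$, and $E_\nu D\subset C_c^\infty(\Omega_\nu)$;*

(b) *$\|E_\nu e_n\|_{L^r}\le\eta_\nu2^{-n}$; if $m\ge3$ and $r=2m/(m-2)$, then $E_\nu$ is also bounded into $H_0^1(\Omega)$, with $\|\nabla E_\nu e_n\|_{L^2}\le\eta_\nu2^{-n}$;*

(c) *for each $\nu$ there are admissible $P_n,Q_n$ for which*

$$\int_\Omega g(2\tau_\nu E_\nu z)\,E_\nu v\,dx=\tau_\nu G(z;v),\qquad z\in\ell^2,\ v\in D . \tag{23}$$

*Proof* *Step 1: prescribing countably many responses.* Let $F_i\in C_c^\infty(0,\infty)$, $i\ge1$, be nonnegative and nonzero. Let $\delta_i>0$, and let $O_i\subset\Omega$ be disjoint open cubes. We construct $g$ as in the statement, and nonzero nonnegative $\varphi_i\in C_c^\infty(O_i)$, such that

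$$\int_\Omega g(t\varphi_i)\varphi_i\,dx\ge F_i(t)\ \ (t\ge0),\qquad\int_\Omega g(t\varphi_i)\varphi_i\,dx\le F_i(t)+\delta_i\ \ (0\le t\le4). \tag{24}$$

In addition, the norms of $\varphi_i$ occurring in (b) will be at most $\delta_i$.

Choose $R_i\ge4$ with $\operatorname{supp}F_i\subset[1/R_i,R_i]$. Choose $\zeta_i\in C_c^\infty(\mathbb R^m)$ with $0\le\zeta_i\le1$, equal to $1$ on the unit cube, and such that

$$\operatorname{meas}\{\zeta_i>0\}\le1+\min\{1,\ \delta_i/(2\max F_i)\}.$$

For numbers $\mu_i>1$ to be fixed below, and with $x_i$ the centre of $O_i$, put

$$H_i=\frac{\Phi(\mu_i)}{2\max F_i},\qquad t_i=R_i\mu_i,\qquad\rho_i=(H_it_i)^{-1/m},\qquad\varphi_i(x)=t_i\,\zeta_i\Big(\frac{x-x_i}{\rho_i}\Big).$$

Then $\|\varphi_i\|_{L^r}=(t_i^{r-1}/H_i)^{1/r}\|\zeta_i\|_{L^r}$. If $r=2m/(m-2)$, we also have $\|\nabla\varphi_i\|_{L^2}=(t_i^{r-1}/H_i)^{1/r}\|\nabla\zeta_i\|_{L^2}$.

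Since $(G_r)$ fails and $\Gamma$ is doubling, there are arbitrarily large $\mu_i$ for which $\Gamma(R_i^2\mu_i)/H_i$ is arbitrarily small. We can thus choose the $\mu_i$ successively so that $\varphi_i$ has the required support and norms, and so that

$$\mu_i>R_{i-1}^2\mu_{i-1}\ \ (i\ge2),\qquad\Psi(R_i^2\mu_i)\le\tfrac12\Phi(\mu_i),\qquad\Psi(R_i^2\mu_i)+\sum_{l<i}\Phi(\mu_l)\le\tfrac14\delta_iH_i .$$

As $\Psi$ is continuous, there are a constant $k_0$ and a smooth $g_0$, vanishing on $[0,1]$, with $(\Psi-k_0)^+\le g_0\le\Psi$. Let $g$ be the odd extension of

$$g(t)=g_0(t)+\sum_iH_iF_i(t/t_i),\qquad t\ge0 .$$

The $i$th summand is at most $\Phi(\mu_i)/2$ and is supported in $[\mu_i,R_i^2\mu_i]$. These intervals are disjoint and tend to infinity. Hence $g$ is smooth and satisfies (22). Moreover, $g(t)-H_iF_i(t/t_i)$ is nonnegative for $t\ge0$, and it is at most $\delta_iH_i/4$ for $0\le t\le4t_i$. Finally,

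$$\int_\Omega g(t\varphi_i)\varphi_i\,dx=\frac1{H_i}\int_{\mathbb R^m}g(tt_i\zeta_i)\zeta_i\,dx,\qquad F_i(t)\le\int_{\mathbb R^m}F_i(t\zeta_i)\zeta_i\,dx\le F_i(t)+\frac{\delta_i}2 .$$

This proves (24).

*Step 2: the maps $E_\nu$.* Take nonnegative $\hat P_n,\hat Q_n\in C_c^\infty(0,\infty)$ which satisfy (7) and (8), with the error $d_n$ on $[0,2]$ replaced by $d_n/2$. Apply Step 1 to the countable family

$$\tau_\nu\hat P_n\big(t/(2\tau_\nu)\big),\qquad\tau_\nu\hat Q_n\big(t/(2\tau_\nu)\big),\qquad\nu,n\ge1,$$

using cubes in $\Omega_\nu$ and the tolerances $\min\{\tau_\nu d_n/2,\ \eta_\nu4^{-n}/3\}$. Call the resulting functions $\varphi_n^\nu$ and $\psi_n^\nu$. By (24), the laws

$$P_n(t)=\frac1{\tau_\nu}\int_\Omega g(2\tau_\nu t\varphi_n^\nu)\varphi_n^\nu\,dx,\qquad Q_n(t)=\frac1{\tau_\nu}\int_\Omega g(2\tau_\nu t\psi_n^\nu)\psi_n^\nu\,dx$$

are admissible. Define

$$E_\nu z=\sum_{n\ge1}\big(z_n\varphi_n^\nu+y_n(z)\psi_n^\nu\big).$$

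The series converges absolutely and defines a bounded map, since $|y_n(z)|\le\sqrt{n+1}\,\|z\|$. The supports are disjoint, which gives injectivity, (a) and (c). Property (b) follows from $E_\nu e_0=\epsilon\sum_l\psi_l^\nu$ and $E_\nu e_n=\varphi_n^\nu-\sum_{l\ge n}\psi_l^\nu$ for $n\ge1$. ∎

For the function $g$ of Lemma 3 we set

$$j(\xi)=\int_0^{|\xi|}g(t)\,dt . \tag{25}$$

This function is smooth and satisfies (1) with $k=0$. For $|\eta|\le R$,

$$\nabla j(\xi)\cdot(\eta-\xi)\le g(|\xi|)(R-|\xi|)\le R\,\Phi(R),$$

so (2) holds. By (22), $j\in\mathcal J(\Psi,\Phi)$.

*Proof of Theorem 1* (ii) Since $j$ is radial, it suffices to treat $N=1$. For $N>1$ one multiplies all functions by a fixed unit vector.

Take $\mathcal N(z)=100\sup_{n\ge1}|z_n|$, $K=100$, and any $\epsilon$ allowed by (5). Apply Lemma 3 with $r=p$ and $\tau_\nu=\eta_\nu=2^{-\nu}$. Let $V$ consist of the functions

$$u=\sum_\nu E_\nu u^\nu,\qquad u^\nu\in\ell^2,\qquad\|u\|_V^2:=\sum_\nu\|u^\nu\|^2<\infty .$$

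The $u^\nu$ are determined by $u$, so $V$ is a Hilbert space. It is compactly embedded in $L^p$ because $\sum_{\nu,n}\|E_\nu e_n\|_{L^p}<\infty$. The spaces $E_\nu D$ consist of bounded functions and span a dense subspace. Thus (H1) holds.

Put $a_1=a_2=\frac12(\cdot,\cdot)_V$ and

$$(C_1(u))^\nu=\tfrac12u^\nu-\epsilon S(u^\nu)-\tau_\nu\kappa e_0,\qquad C_2(u)=-C_1(-u),\qquad(B_iu)^\nu_n=\frac{\epsilon^42^{-n}}{\nu}\,u_n^\nu .$$

These data have all the stated properties.

Suppose that $(u_1,u_2,\lambda_1,\lambda_2)$ solves (P). Then $\chi=g(u_1-u_2)$. Fix $\nu\ge\max\{|\lambda_1|,|\lambda_2|\}$, and set

$$z^1=u_1^\nu/\tau_\nu,\qquad z^2=-u_2^\nu/\tau_\nu,\qquad z=(z^1+z^2)/2 .$$

On $\Omega_\nu$ we have $u_1-u_2=2\tau_\nu E_\nu z$. For $v\in D$, test (3) with $(E_\nu v,0)$ and with $(0,-E_\nu v)$, and divide by $\tau_\nu$. By (23) we obtain (19), with $\pi=0$ and

$$b_n^i=-\lambda_i\nu^{-1}\epsilon^42^{-n}z_n^i .$$

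Since (20) holds, this contradicts Theorem 2. ∎

We have used only test functions on whose supports $u_1-u_2$ is bounded. Testing with both signs therefore shows that the inequality (P) itself has no solution, even if $g(u_1-u_2)$ is not required to be integrable.

## 4. APPLICATION: A QUASILINEAR SYSTEM WITH LINEAR CONSTRAINTS

Let $m\ge3$, $2^*=2m/(m-2)$, $N=1$ and $p=2$. Fix any $\gamma\in(0,1)$. Given a closed subspace $V$ of $H_0^1(\Omega)$ and $f\in L^2(\Omega)$, we consider the system

$$\begin{aligned}-\Delta u_1-\gamma\,\partial_1|\partial_2u_1|+\chi&=\lambda_1u_1+f,\\-\Delta u_2+\gamma\,\partial_1|\partial_2u_2|-\chi&=\lambda_2u_2-f,\end{aligned}\qquad\chi\in\partial j(x;u_1-u_2). \tag{26}$$

The unknowns lie in $V$, we require $\chi\in L^1$, and the equations are tested with $V\cap L^\infty$. Write

$$\mathcal A(u,v)=\int\big(\nabla u\cdot\nabla v+\gamma|\partial_2u|\,\partial_1v\big)dx .$$

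Then (26) is the problem (P) for the data

$$a_i(u,v)=(1-\gamma)\int_\Omega\nabla u\cdot\nabla v\,dx,\qquad(B_iu,v)_V=\int_\Omega uv\,dx,$$

$$(C_1(u),v)_V=\mathcal A(u,v)-a_1(u,v)-\int_\Omega fv\,dx,\qquad C_2(u)=-C_1(-u),$$

which satisfy (H2).

**THEOREM 3** *Let $m\ge3$, $0<\gamma<1$, and let $\Psi,\Phi$ be as in Section 1.*

(i) *If $(G_{2^*})$ holds, then (26) is solvable with $\lambda_1=\lambda_2=0$, for every closed subspace $V\subset H_0^1(\Omega)$ in which the bounded functions are dense, every $f\in L^2$ and every $j\in\mathcal J(\Psi,\Phi)$.*

(ii) *If $(G_{2^*})$ fails, then there are a closed subspace $V\subset H_0^1(\Omega)$ in which $V\cap C_c^\infty(\Omega)$ is dense, a load $f\in C_c^\infty(\Omega)$, and a smooth even $j=j(\xi)\in\mathcal J(\Psi,\Phi)$ with $\xi j'(\xi)\ge0$, such that (26) has no solution for any $(\lambda_1,\lambda_2)\in\mathbb R^2$.*

*Proof* Part (i) is Lemma 2 with $r=2^*$. For (ii) we must reproduce the operator (6) by means of $\mathcal A$.

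*Step 1: a cell identity.* Let $I=(0,1)^m$, let $I'$ be a smaller concentric cube, and write $x=(x_1,x')$. Choose product functions

$$\beta=\beta_1(x_1)\beta_2(x')\in C_c^\infty(I),\qquad0\le\zeta=\zeta_1(x_1)\zeta_2(x')\in C_c^\infty(I'),$$

such that $\|\nabla\beta\|_{L^2}=\|\nabla\zeta\|_{L^2}=1$ and $\nabla\beta=(-c_0,0,\dots,0)$ on $I'$, where $c_0>0$. If $\phi,\tilde\phi\in C_c^\infty(I')$ are products of $\zeta_1(x_1)$ with functions of $x'$, then

$$\mathcal A(t\beta+\phi,\ \tilde t\beta+\tilde\phi)=t\tilde t+\int_I\nabla\phi\cdot\nabla\tilde\phi\,dx-\gamma c_0\,\tilde t\,\|\partial_2\phi\|_{L^1}. \tag{27}$$

Indeed, $\nabla\beta$ is constant on $I'$, so it is orthogonal to $\nabla\phi$ and $\nabla\tilde\phi$. Also $|\partial_2(t\beta+\phi)|=|t||\partial_2\beta|+|\partial_2\phi|$. Of the four resulting terms, one vanishes because $\partial_2\beta=0$ on $I'$, and two vanish because $\int|\beta_1|\beta_1'\,dx_1=\int|\zeta_1|\zeta_1'\,dx_1=0$. The remaining one is the last term of (27).

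*Step 2: the seminorm.* As $\mu\to\infty$, the functions

$$\phi^\mu=\frac{\zeta\sin(\mu x_2)}{\|\nabla(\zeta\sin(\mu x_2))\|_{L^2}}$$

tend to zero uniformly and weakly in $H_0^1(I)$. Moreover, $\int\partial_2\phi^\mu\cos(\mu x_2)\,dx$ tends to a positive limit, which we call $3c_1$. Put $K=200/c_1$, and fix $\epsilon\le1/(20(K+1))$ so small that

$$A^2:=\frac{100\,\epsilon}{\gamma c_0c_1}\le\frac13,\qquad A_*^2:=\frac{\epsilon}{\gamma c_0\|\partial_2\zeta\|_{L^1}}\le\frac13 .$$

By weak convergence, we can choose $\mu_1<\mu_2<\cdots$ successively so that the functions $\phi_n=\phi^{\mu_n}$ satisfy, for $l\ne n$,

$$\|\phi_n\|_{L^\infty}\le2^{-n},\qquad\Big|\int\nabla\phi_l\cdot\nabla\phi_n\,dx\Big|\le\tfrac12\epsilon^42^{-n-l},$$

$$\int\partial_2\phi_n\cos(\mu_nx_2)\,dx\ge2c_1,\qquad\Big|\int\partial_2\phi_l\cos(\mu_nx_2)\,dx\Big|\le c_12^{-l}.$$

For $\phi(z)=\sum_{n\ge1}z_n\phi_n$ these estimates give

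$$c_1\sup_{n\ge1}|z_n|\le\|\partial_2\phi(z)\|_{L^1}\le\|\nabla\phi(z)\|_{L^2}\le2\|z\| .$$

Hence $\mathcal N(z)=100\,c_1^{-1}\|\partial_2\phi(z)\|_{L^1}$ satisfies (5). By continuity, (27) also holds for the functions $\phi(z)$.

*Step 3: the operator.* Put $A_n^2=1-A^2-\min\{n,2\}A_*^2$. We associate with $z\in\ell^2$ the following functions, each on its own copy of $I$:

$$A\big(z_0\beta+\phi(z)\big);\qquad A_*(z_n\beta+z_{n-1}\zeta),\ \ n\ge2;\qquad A_nz_n\beta,\ \ n\ge0 .$$

A function $u\in H_0^1(I)$ can be transplanted to any cube of side $\rho$ with edges parallel to the axes. Divide the cube into $L^m$ cubes $\bar x+(\rho/L)I$, and on each of them take

$$\rho^{1-m/2}L^{-1}\,u\big(L(x-\bar x)/\rho\big).$$

This linear operation preserves $\mathcal A$ and the Dirichlet form. It multiplies the supremum norm by a factor which tends to zero as $L\to\infty$.

Choose open sets $\Omega_\nu,\Omega_\nu'$, $\nu\ge1$, all nonempty, mutually disjoint and contained in one compact subset of $\Omega$. Let $0<\eta_\nu\le\epsilon/6$ satisfy $c_2\nu\eta_\nu^2\le\epsilon^4/2$, where $c_2$ is the constant, depending only on $\Omega$, which appears in Step 4.

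For each $\nu$, transplant the functions listed above to disjoint cubes in $\Omega_\nu'$ and call their sum $W_\nu z$. The coordinate $z_n$ occurs in at most four of them. Hence $W_\nu e_n\in C_c^\infty(\Omega'_\nu)$, and by taking each $L$ large we can arrange that

$$\|W_\nu e_n\|_{L^\infty}\le\eta_\nu2^{-n}.$$

Summing (27) over the cubes, we obtain

$$\int_\Omega\nabla W_\nu z\cdot\nabla W_\nu v\,dx=(z+\Theta z,v),\qquad\mathcal A(W_\nu z,W_\nu v)=(z+\Theta z-\epsilon S(z),v). \tag{28}$$

Here $\Theta_{nl}=A^2\int\nabla\phi_n\cdot\nabla\phi_l\,dx$ for distinct $n,l\ge1$, and the other entries of $\Theta$ vanish. Thus $\Theta e_0=0$ and $|(\Theta z)_n|\le\frac12\epsilon^42^{-n}\|z\|$.

*Step 4: conclusion.* Choose $\tau_\nu\in(0,1]$ decreasing so fast that

$$f=-\kappa\sum_\nu\tau_\nu\,\Delta W_\nu e_0$$

belongs to $C_c^\infty(\Omega)$. Apply Lemma 3 with $r=2^*$, define $j$ by (25), and set

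$$U_\nu=W_\nu+E_\nu,\qquad V=\Big\{\sum_\nu U_\nu u^\nu:\ \sum_\nu\|u^\nu\|^2<\infty\Big\}.$$

By (28) and Lemma 3(b), $\frac12\|z\|^2\le\|\nabla U_\nu z\|_{L^2}^2\le2\|z\|^2$. The ranges of the $U_\nu$ are mutually orthogonal, so $V$ is closed in $H_0^1(\Omega)$. The spaces $U_\nu D\subset C_c^\infty(\Omega)$ span a dense subspace of $V$. By (28) again,

$$\int_\Omega f\,U_\nu v\,dx=\tau_\nu\kappa v_0 .$$

Suppose that (26) has a solution. Fix $\nu\ge\max\{|\lambda_1|,|\lambda_2|\}$ and define $z^1,z^2,z$ as in Section 3. For $v\in D$, test with $(U_\nu v,0)$ and $(0,-U_\nu v)$. By (23) and (28) we obtain (19), with

$$b_n^i=(\Theta z^i)_n+\mathcal A(E_\nu z^i,E_\nu e_n)-\lambda_i\int_\Omega U_\nu z^i\,U_\nu e_n\,dx,$$

$$\pi_n=\frac1{\tau_\nu}\int_\Omega g(2\tau_\nu W_\nu z)\,W_\nu e_n\,dx .$$

The bounds on $W_\nu e_n$ and $E_\nu e_n$, together with Poincaré's inequality, give a constant $c_2=c_2(\Omega)$ such that

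$$|b_n^i|\le\big(\tfrac12\epsilon^4+c_2\nu\eta_\nu^2\big)2^{-n}\|z^i\|\le\epsilon^42^{-n}\|z^i\| .$$

Furthermore, $\|2\tau_\nu W_\nu z\|_{L^\infty}\le4\eta_\nu\|z\|\le\frac23\epsilon\|z\|$. Hence $\pi\in\ell^2$. Since $g$ vanishes on $[-1,1]$, we have $\pi=0$ whenever $\epsilon\|z\|\le3/2$. The sign condition gives

$$(\pi,z)=\frac1{\tau_\nu}\int_\Omega g(2\tau_\nu W_\nu z)\,W_\nu z\,dx\ge0 .$$

Thus (20) holds, contrary to Theorem 2. ∎

The same failure occurs for a single equation.

**COROLLARY 1** *Let $m\ge3$, $0<\gamma<1$ and $\vartheta>(m+2)/(m-2)$. There are a closed subspace $V\subset H_0^1(\Omega)$ in which $V\cap C_c^\infty(\Omega)$ is dense, a function $\tilde f\in C_c^\infty(\Omega)$, and an odd function $\tilde g\in C^\infty(\mathbb R)$ with $0\le\tilde g(t)\le t^\vartheta$ for $t\ge0$, with the following property. For no $\lambda\in\mathbb R$ is there a $w\in V$ such that $\tilde g(w)\in L^1$ and*

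$$\mathcal A(w,v)+\int_\Omega\tilde g(w)v\,dx=\int_\Omega(\lambda w+\tilde f)v\,dx\quad\text{for all }v\in V\cap L^\infty .$$

*Proof* Apply Theorem 3(ii) with $\Psi=0$ and $\Phi(t)=t^\vartheta/2$, and take $\tilde g=2j'$, $\tilde f=2f$. If $w$ were a solution, then $(w/2,-w/2,\lambda,\lambda)$ would solve (26). ∎

By Theorem 3(i), the exponent $(m+2)/(m-2)$ is the exact threshold for the system (26) among power bounds. For $V=H_0^1(\Omega)$ and $\lambda=0$, the equation of Corollary 1 is solvable for every continuous law with the sign condition, whatever its growth [15]. The truncation property behind that result therefore cannot be replaced by the density of bounded functions, even when the operator is an arbitrarily small Lipschitz perturbation of the Laplacian.
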